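# A Simple Augmenting Path Algorithm for Minimising the Maximum Laplacian Eigenvalue of Weighted Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg, Rocha and Schwerdtfeger showed that non-negative edge weights of total one which minimise the largest Laplacian eigenvalue of a bipartite graph can be computed in strongly polynomial time, and in cubic time for trees. We give a short, self-contained proof. For a bipartite graph with $n$ vertices and $m\ge 1$ edges, one recursion finds optimal weights and an optimal dual embedding with at most $n$ augmenting paths in total and $O(n(n+m))$ arithmetic operations. Trees need no separate treatment, and the bound for them is $O(n^2)$.

**Keywords:** weighted Laplacian matrix, bipartite graph, graph embedding, augmenting path, mediant

**MSC 2010:** 05C50, 05C70, 05C85, 90C22, 90C35

## 1 Introduction

Let $G=(N,E)$ be a simple graph with $N=\{1,\dots,n\}$ and $m=|E|$. The Laplacian of edge weights $w\in\mathbb{R}^E_+$ is the symmetric matrix $L_w$ with quadratic form

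$$z^TL_wz=\sum_{ij\in E}w_{ij}(z_i-z_j)^2 .$$

Fiedler [4] asked how a fixed total weight should be distributed to make the largest eigenvalue of $L_w$ as small as possible. This is the semidefinite program

$$\text{minimise } \lambda\quad\text{s.t.}\quad \lambda I-L_w\succeq 0,\quad \sum_{ij\in E}w_{ij}=1,\quad w\ge 0, \tag{1.1}$$

which is feasible if $m\ge1$. Rescaling turns it into

$$\text{maximise } \sum_{ij\in E}w_{ij}\quad\text{s.t.}\quad I-L_w\succeq 0,\quad w\ge 0. \tag{1.2}$$

The dual of (1.2), studied by Göring, Helmberg and Reiss [9], asks for an embedding $v_1,\dots,v_n\in\mathbb{R}^n$:

$$\text{minimise } \sum_{i\in N}\|v_i\|^2\quad\text{s.t.}\quad \|v_i-v_j\|^2\ge 1\quad (ij\in E). \tag{1.3}$$

Helmberg, Rocha and Schwerdtfeger [11, Theorem 1.1] proved that all three problems can be solved in strongly polynomial time for bipartite graphs, and in time $O(n^3)$ for trees. They reduce the task to repeatedly finding a vertex set with the smallest ratio of neighbours to elements. They find such sets with an algorithm for trees and an exchange procedure on spanning trees, and they point out that Poljak [15] had solved this subproblem by network flows.

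The underlying decomposition of a bipartite graph is well known in other settings. It goes back to Fujishige [6], and Chan and Xue [2] survey its rediscoveries. Also, the one-dimensional version of (1.3) is a least squares isotonic regression problem. The standard method for such problems picks a threshold, splits the vertices at a minimum cut and recurses on both parts; see Maxwell and Muckstadt [14] and Luss, Rosset and Shahar [13]. Efficient methods are based on parametric flows [7], on bisection with fast cut algorithms [8] and, for trees, on dynamic programming [12]. Our aim is simplicity, and we claim no record in running time.

We keep the idea of splitting at a cut. With the usual threshold, the mean, one has to supply an efficient maximum flow algorithm. One also has to prove that the solutions of the two parts stay on the correct sides of the threshold. We avoid both tasks by taking as threshold the mediant of two bounding fractions, as in the Stern–Brocot tree [10, Sec. 4.5], and by *adding the flows that certify the two bounds*. The parts then fit together because a mediant lies between its parents. Moreover, the sum is so close to a maximum flow that $n$ unit augmentations suffice for the entire recursion. Augmenting paths and their cuts are classical [5], and flows are reused across thresholds in [7]. We have not seen the addition step or the resulting count elsewhere.

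Section 2 gives an optimality criterion in terms of weighted degrees, and Section 3 constructs weights that satisfy it. The proofs use none of the cited results. Time is measured in arithmetic operations and comparisons. We obtain the following strengthening of [11, Theorem 1.1].

**Theorem 1.1.** *Let $G=(W\dot\cup B,E)$ be a bipartite graph with $n$ vertices and $m\ge1$ edges. Optimal solutions to (1.1), (1.2) and (1.3) can be computed by a strongly polynomial combinatorial algorithm in time $O(n(n+m))$. For a tree the time is $O(n^2)$.*

## 2 Optimal weights of bipartite graphs

**Notation:** The vertices in $W$ are *white* and those in $B$ are *black*. In an edge $ij$ the white end is written first. For a vector $w$ on the edges, $|w|$ is the sum of its entries, and the *degree* $d_w(i)$ is the sum of the entries on the edges at $i$.

**Definition 2.1.** *A vector $w\in\mathbb{R}_+^E$ is* stable *if $d_w(i)+d_w(j)\ge 1$ for all $ij\in E$, with equality whenever $w_{ij}>0$.*

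**Lemma 2.2.** *Let $G$ be bipartite with $m\ge1$, let $w$ be stable and let $e\in\mathbb{R}^n$ be a unit vector. Then $(1/|w|,\,w/|w|)$ solves (1.1), $w$ solves (1.2), and*

$$v_i=-d_w(i)\,e\quad(i\in W),\qquad v_j=d_w(j)\,e\quad(j\in B)$$

*solves (1.3).*

*Proof.* Write $d_i=d_w(i)$. The embedding is feasible since $\|v_i-v_j\|=d_i+d_j\ge1$ for $ij\in E$. If $w_{ij}>0$, then $d_i$ and $d_j$ are positive with sum $1$, and the Cauchy–Schwarz inequality gives $(z_i-z_j)^2\le z_i^2/d_i+z_j^2/d_j$. Multiplying by $w_{ij}$ and summing yields $z^TL_wz\le\sum_{i:\,d_i>0}z_i^2\le\|z\|^2$. So $w$ is feasible for (1.2). The two objective values agree:

$$\sum_{i\in N}d_i^2=\sum_{ij\in E}w_{ij}(d_i+d_j)=|w|.$$

Now let $w'$ and $v'$ be any feasible solutions to (1.2) and (1.3). Applying $L_{w'}\preceq I$ to each coordinate of $v'$ gives

$$|w'|\le\sum_{ij\in E}w'_{ij}\|v'_i-v'_j\|^2\le\sum_{i\in N}\|v'_i\|^2 .$$

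Hence $w$ and $v$ are both optimal.

Finally, $|w|>0$ because $m\ge1$, and $(1/|w|,w/|w|)$ is feasible for (1.1). Any feasible $(\lambda,w')$ has $\lambda>0$, and $w'/\lambda$ is feasible for (1.2). Thus $1/\lambda\le|w|$. $\square$

**Remark.** Stability is the one-dimensional form of the Karush–Kuhn–Tucker conditions in [11, (5.1), (5.2)]; see also [4]. We borrow the name from a related condition in [3]. The estimate for $L_w$ is a weighted form of the bound of Anderson and Morley [1].

## 3 Bipartite graphs and matchings

**Notation:** A subgraph $H$ of $G$ has colour classes $W_H$ and $B_H$. For a set $U$ of its vertices put $W_U=W\cap U$ and $B_U=B\cap U$. We write $f_U$ for the restriction of an edge vector $f$ to the induced subgraph $H[U]$.

For integers $p,q\ge0$, a *$(p,q)$-matching* of $H$ is a vector $f\in\mathbb{Z}_+^{E(H)}$ with degrees at most $p$ on $W_H$ and at most $q$ on $B_H$. The *capacities* $p,q$ are stored with $f$ and are inherited by its restrictions. A vertex is *saturated* if its degree equals its capacity. The *deficiency* of $f$ is the total unused capacity,

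$$\operatorname{def}f=p|W_H|+q|B_H|-2|f|\ge0,$$

and $f$ is *perfect* if $\operatorname{def}f=0$. In that case $f/(p+q)$ is stable for $H$, provided $p+q>0$. The algorithm works with two matchings, each of which saturates one colour class.

**Definition 3.1.** *A triple $(H,f,g)$ is* admissible *if*

1. *$f$ is a $(p,q)$-matching of $H$ that saturates all black vertices,*
2. *$g$ is an $(r,s)$-matching of $H$ that saturates all white vertices,*
3. *$ps-qr=1$.*

For such a triple we have $|f|=q|B_H|$ and $|g|=r|W_H|$, so

$$\operatorname{def}f=p|W_H|-q|B_H|,\qquad \operatorname{def}g=s|B_H|-r|W_H|. \tag{3.1}$$

The *initial triple* consists of $H=G$ and $f=g=0$, with $(p,q)=(1,0)$ and $(r,s)=(0,1)$. It is admissible, and $\operatorname{def}f+\operatorname{def}g=n$.

For a matching $h$ of $H$, let $D_h$ be the digraph that has the arc $i\to j$ for every edge $ij$ of $H$, and also the arc $j\to i$ if $h_{ij}>0$.

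**Algorithm 3.2.**

**Input:** An admissible triple $(H,f,g)$.

**Output:** A stable vector $w$ for $H$ such that

$$d_w\ge\frac{r}{r+s}\ \text{ on } W_H,\qquad d_w\ge\frac{q}{p+q}\ \text{ on } B_H. \tag{3.2}$$

1. **if** $f$ is perfect **return** $f/(p+q)$; **if** $g$ is perfect **return** $g/(r+s)$.
2. $h\leftarrow f+g$, regarded as a $(p+r,\,q+s)$-matching.
3. **while** $D_h$ has a path from an unsaturated white vertex to an unsaturated black vertex, *augment* along it: raise $h$ by $1$ on the edges traversed from white to black, and lower it by $1$ on the other edges of the path.
4. Let $X$ consist of the unsaturated white vertices and all vertices reachable from them in $D_h$. Let $Y$ consist of the other vertices of $H$.
5. Call the algorithm for $(H[X],h_X,g_X)$ and for $(H[Y],f_Y,h_Y)$. **return** the two outputs, extended by $0$ on the edges between $X$ and $Y$.

The analysis rests on the following description of a single call.

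**Lemma 3.3.** *Suppose a call with admissible input does not stop in step 1. Then step 3 ends after a finite number $k$ of augmentations, and*

1. *every edge between $X$ and $Y$ has its black end in $X$ and its white end in $Y$,*
2. *both triples in step 5 are admissible,*
3. *$\operatorname{def}h_X+\operatorname{def}h_Y=\operatorname{def}f+\operatorname{def}g-2k$ and $\operatorname{def}f_Y+\operatorname{def}g_X=k$.*

*Proof.* An augmentation raises the degrees of the two ends of the path by $1$ and changes no other degree. So $h$ remains a $(p+r,q+s)$-matching, $|h|$ grows by $1$, and $\operatorname{def}h$ drops by $2$. In particular $k$ is finite. From now on $h$ is the final matching.

1: No arc of $D_h$ leaves $X$. This proves the claim, and it also shows that $h$ vanishes on the edges between $X$ and $Y$.

2: The matching $h$ saturates $B_X$ because step 3 has ended, and it saturates $W_Y$ by the definition of $X$. Passing to $h_X$ and $h_Y$ changes no degree. By part 1, the vertices of $W_X$ keep all their edges in $H[X]$, so $g_X$ saturates them. Likewise $f_Y$ saturates $B_Y$. Finally,

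$$(p+r)s-(q+s)r=p(q+s)-q(p+r)=ps-qr=1 .$$

3: Both sides of the first identity equal $\operatorname{def}h$. For the second, part 2 gives $|h|=|h_X|+|h_Y|=(q+s)|B_X|+(p+r)|W_Y|$. Therefore

$$k=|h|-q|B_H|-r|W_H|=\bigl(p|W_Y|-q|B_Y|\bigr)+\bigl(s|B_X|-r|W_X|\bigr).$$

By (3.1) for the two new triples, the brackets are $\operatorname{def}f_Y$ and $\operatorname{def}g_X$. $\square$

**Corollary 3.4.** *Started on an admissible triple with $\operatorname{def}f+\operatorname{def}g=\delta$, the recursion performs at most $\delta$ augmentations in total and has at most $\delta+2$ levels.*

*Proof.* Let $\delta_\ell$ be the total deficiency of the input matchings on level $\ell$ of the recursion, so $\delta_0=\delta$. Let $k_\ell$ be the number of augmentations on that level. Adding the two identities in part 3 of Lemma 3.3 gives

$$0\le\delta_{\ell+1}\le\delta_\ell-k_\ell .$$

Hence $\sum_\ell k_\ell\le\delta$, and $k_\ell=0$ for some $\ell\le\delta$. By the second identity, all matchings $f_Y$ and $g_X$ formed on that level are perfect. Every call on level $\ell+1$ receives one of them and stops in step 1. $\square$

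*Proof of correctness of the algorithm.* The recursion is finite, so we may use induction from its last calls upwards. Put

$$a=\frac{r}{r+s},\qquad c=\frac{p+r}{p+q+r+s},\qquad b=\frac{p}{p+q}.$$

Since $ps-qr=1$, the denominators are positive and $a<c<b$. Condition (3.2) says that white degrees are at least $a$ and black degrees are at least $1-b$.

If the call stops in step 1, all white degrees equal $t$ and all black degrees equal $1-t$, where $t\in\{a,b\}$. So the output is stable and satisfies (3.2).

Otherwise, by induction, the two recursive outputs are stable for $H[X]$ and $H[Y]$. Extending them by $0$ changes no degree, so

$$d_w\ge a\ \text{ on } W_X,\qquad d_w\ge1-c\ \text{ on } B_X,\qquad d_w\ge c\ \text{ on } W_Y,\qquad d_w\ge1-b\ \text{ on } B_Y .$$

This implies (3.2). It remains to check stability on an edge $ij$ between $X$ and $Y$. Such an edge has weight $0$, and $i\in W_Y$, $j\in B_X$ by part 1 of Lemma 3.3. Hence $d_w(i)+d_w(j)\ge c+(1-c)=1$. $\square$

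**Proposition 3.5.** *On the initial triple, Algorithm 3.2 runs in time $O(n(n+m))$. All capacities, matching entries and output denominators are at most $n$.*

*Proof.* A call with $k$ augmentations needs $k+1$ graph searches and further work linear in the size of $H$. The graphs on one level are vertex disjoint. A call on the empty graph stops at once, so a level has at most $2n$ calls. Thus level $\ell$ costs $O((k_\ell+1)(n+m))$, and Corollary 3.4 with $\delta=n$ gives the time bound.

In a call that passes step 1, both $\operatorname{def}f$ and $\operatorname{def}g$ are at least $1$. From (3.1) and $ps-qr=1$ we get

$$p+r\le p\operatorname{def}g+r\operatorname{def}f=|B_H|,\qquad q+s\le q\operatorname{def}g+s\operatorname{def}f=|W_H| .$$

So the two capacities of any matching that occurs sum to at most $n$. $\square$

*Proof of Theorem 1.1.* Run Algorithm 3.2 on the initial triple and apply Lemma 2.2 to its output $w$. Writing down the three solutions takes $O(n^2)$ further operations. The entries of $w$ lie in $[0,1]$ and have denominators at most $n$. Their sums and the quotients $w_{ij}/|w|$ therefore have polynomial encoding length, and the algorithm is strongly polynomial. For a tree, $m=n-1$. $\square$

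**Example.** Consider the tree with $W=\{1,2\}$, $B=\{3,4,5\}$ and $E=\{13,14,15,25\}$. The first call finds a maximum $(1,1)$-matching, say $\{13,25\}$, and ends with $X=\emptyset$. The call for $Y$ regards it as a $(2,1)$-matching, augments along the edge $14$ and ends with $X=\{2,5\}$. Now $g_X$ and $h_Y$ are perfect, so

$$w_{13}=w_{14}=\tfrac13,\qquad w_{15}=0,\qquad w_{25}=\tfrac12 .$$

The optimal embedding is $(-\frac23,-\frac12,\frac13,\frac13,\frac12)$, and the optimal eigenvalue is $1/|w|=\frac67$.

## 4 Conclusion

Two further conclusions of [11] can be read off from stable weights; compare Corollaries 5.1 and 4.3 there.

**Corollary 4.1.** *Let $G$ be bipartite with $m\ge1$.*

1. *An eigenvector for the largest eigenvalue of an optimally weighted Laplacian can be computed in time $O(n(n+m))$.*
2. *Problem (1.1) has an optimal solution supported on a forest.*

*Proof.* 1: Let $w$ be the stable vector computed above. Put $x_i=-d_w(i)$ on $W$ and $x_j=d_w(j)$ on $B$. Then $x\ne0$, and $x_j-x_i=1$ whenever $w_{ij}>0$. Hence $L_wx=x$, so $x$ is an eigenvector of $L_{w/|w|}$ for the optimal value $1/|w|$.

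2: Choose a stable vector of minimal support. If the support contained a cycle, this cycle would be even. We could then alternately raise and lower its weights by a common amount until one of them vanished. This preserves all degrees, and hence stability, but shrinks the support. So the support is a forest, and Lemma 2.2 applies. $\square$
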